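# Worst-Case Sample Complexity of Noisy Piecewise Linear Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lo and Khoo found that local recovery of a generic piecewise linear curve with $M$ segments in $\mathbb R^d$, $d\ge M\ge4$, takes order $\sigma^6$ samples under Gaussian noise of level $\sigma$. We study what happens without genericity. For $\sigma\ge1$, $d\ge2$ and curves in the unit ball, we show that estimating the measure carried by the curve to small Wasserstein error $\varepsilon$ has minimax sample complexity of order
$$(\sigma/\varepsilon)^{4M}+d\,(\sigma/\varepsilon)^4,$$
with constants depending only on $M$. The lower bound holds even for simple, open, constant speed curves with vertices in general position, where the hard instances are nearly collinear.

We also locate the limit of the local $\sigma^6$ law. For even $d$, three moments locally determine every curve with at least $d+1$ vertices, all in general position, provided $M\le 3d/2-4$. This fails from $M=3d/2+1$ for closed constant speed curves, and from $M=3d/2+3$ for open curves with unknown speeds. Finally, we give two explicit simple open planar curves of constant speed that require at least order $\sigma^{2M-2}$ samples to distinguish.

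## 1. Introduction

### 1.1. Motivation and Related Work

When a latent signal is observed in heavy Gaussian noise, the cost of recovering it is governed by the number of moments needed to identify it. Perry et al. [12] established this for multireference alignment, and Balanov, Bendory and Edidin [1] give a general formulation. In a particular model, the problem is to find that number.

Lo and Khoo [9] took up this problem for points drawn from a piecewise linear (PWL) curve. For almost every open constant speed curve with $M=d\ge4$, they give a lower bound of order $\sigma^6$ and show that recovery from the third moment is locally well-posed. Larger $d$ reduces to this case by projection. Their work raises two questions. What does a guarantee that is uniform over their curves cost? And how many segments can a curve in general position have before three moments stop being enough, even locally?

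The first question has been answered for mixtures of $k$ Gaussians. The minimax Wasserstein rate is $N^{-1/(4k-2)}$ on the line [5, 15], and Doss, Wu, Yang and Zhou [4] showed that the dimension adds a term $(d/N)^{1/4}$. Our upper bound follows their plan of principal components followed by one-dimensional projections. It requires a comparison of Wasserstein and sliced Wasserstein distances for measures on segments. Such a comparison is known for atomic measures [4], but fails for general measures [11].

For the lower bound, the obstacle is that a constant speed curve has no free weights with which to match moments. In finite mixtures, prescribing equal weights improves the rate [6]. We show that prescribing constant speed does not.

The second question is analogous to Kruskal's uniqueness theorem for tensor decompositions [8], whose sharpness was proved by Derksen [3]. Other related work includes moment varieties of polytopes [7], finite moment determinacy of piecewise algebraic functions [13], and estimation of noisy mixtures of measures on polytopes [2].

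### 1.2. Problem Formulation: Worst-Case Curve Recovery

Let $U[a,b]$ be the uniform probability measure on the segment $[a,b]$, or the point mass if $a=b$. A *weighted curve* with $M$ segments consists of vertices $C=(c_0,\dots,c_M)$ in $\mathbb R^d$ and a probability vector $p\in\mathbb R^M$. It carries the measure
$$\mu_{C,p}=\sum_{i=1}^M p_i\,U[c_{i-1},c_i].$$
This is the relaxed model of [9]. The curve has *constant speed* if $p_i$ is proportional to $\|c_i-c_{i-1}\|$, and we then write $\mu_C$.

We observe $N$ independent samples from $P_\mu=\mu*\mathcal N(0,\sigma^2I_d)$, with $\sigma\ge1$ known. The minimax risk over a class $\mathcal C$ is
$$\mathcal R_N(\mathcal C)=\inf_{\hat\mu}\sup_{\mu\in\mathcal C}\mathbb E\,W_1(\hat\mu,\mu).$$
We use the Wasserstein distance because the data depend on the curve only through its measure. The loss $\rho(C,\Gamma)=\int_0^1\|C(t)-\Gamma(t)\|^2dt$ of [9] satisfies $W_1(\mu_C,\mu_\Gamma)\le\sqrt{\rho(C,\Gamma)}$, so our lower bounds apply to $\sqrt\rho$ as well.

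We consider two classes.

- $\mathcal W_{M,d}$ consists of the measures of all weighted curves with $M$ segments in the closed unit ball.
- $\mathcal G_{M,d}$ consists of those coming from simple, open, mean zero, constant speed curves in the open unit ball, any $\min(d,M)+1$ of whose vertices are affinely independent.

When $d\ge M$, the curves in $\mathcal G_{M,d}$ satisfy the standing assumptions of [9]. Theorems 3.3 and 4.4 show that, for $M\ge1$, $d\ge2$ and $\sigma\ge1$,
$$\mathcal R_N(\mathcal G_{M,d})\asymp_M\mathcal R_N(\mathcal W_{M,d})\asymp_M \psi:=\min\left\{1,\ \sigma N^{-1/(4M)}+\sigma(d/N)^{1/4}\right\}.\tag{1}$$
Thus no uniform $\sigma^6$ guarantee exists once $M\ge2$. This is consistent with the local result of [9], because the hard curves in $\mathcal G_{M,d}$ depend on $\sigma$ and $N$.

### 1.3. Paper Outline

Section 2 relates moments to noisy samples. Section 3 proves the lower bound in (1), and Section 4 proves the upper bound. Section 5 treats fixed curves in general position. Two longer proofs are deferred to the appendices.

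### 1.4. Notation

We write $m_j(\mu)=\int x^{\otimes j}d\mu$ and use the Frobenius norm on tensors. The letter $K$ denotes a constant that may change from line to line. Subscripts on $K$, $\lesssim$ and $\asymp$ indicate what the constants depend on.

## 2. Moments and Noisy Samples

We use two standard facts. The first is a form of the argument in [12] and [9, Appendix C].

**Lemma 2.1.** *Let $\mu,\nu$ be mean zero probability measures in the ball of radius $R\le1\le\sigma$, with $m_j(\mu)=m_j(\nu)$ for $j<\ell$. Then*
$$\mathrm{KL}(P_\mu\|P_\nu)\le\chi^2(P_\mu\|P_\nu)\le12(R/\sigma)^{2\ell}.$$
*If $N\le(\sigma/R)^{2\ell}/24$, every test errs with probability at least $1/4$ under one of the two measures. In that case every estimator has expected loss at least $W_1(\mu,\nu)/8$ under one of them, even for the loss $\min(W_1,1)$.*

*Proof.* Let $\phi$ be the density of $\mathcal N(0,\sigma^2I)$, and let $f_\mu,f_\nu$ be those of $P_\mu,P_\nu$. Jensen's inequality gives $f_\nu\ge e^{-1/2}\phi$. Completing the square gives
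$$\int f_\mu f_\nu/\phi=\iint e^{\langle x,x'\rangle/\sigma^2}d\mu(x)\,d\nu(x').$$
Expanding the exponential, we obtain
$$\chi^2(P_\mu\|P_\nu)\le e^{1/2}\sum_{j\ge\ell}\frac{\|m_j(\mu)-m_j(\nu)\|^2}{\sigma^{2j}j!}\le4e^{1/2}(e-1)(R/\sigma)^{2\ell}.$$
For the stated $N$, Pinsker's inequality bounds the total variation between the product laws by $1/2$. Le Cam's two-point argument gives the remaining claims. ∎

**Lemma 2.2.** *For $\mu$ in the unit ball of $\mathbb R^d$ and $\sigma\ge1$, there are estimators $\hat m_j$ with*
$$\mathbb E\max_{j\le k}\|\hat m_j-m_j(\mu)\|\le K_{k,d}\,\sigma^kN^{-1/2}.$$

*Proof.* Let $\mathrm{He}_j$ be the monic Hermite polynomials. For $y\sim P_\mu$, the statistic $\prod_i\sigma^{\alpha_i}\mathrm{He}_{\alpha_i}(y_i/\sigma)$ has mean $\int x^\alpha d\mu$ and second moment at most $K\sigma^{2|\alpha|}$. Average it over the sample. ∎

## 3. The Worst-Case Lower Bound

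A constant speed curve that folds back and forth along a line has only $M+1$ parameters. We will nevertheless find two such curves that share $2M-1$ moments. The idea is to prescribe the values of the difference of their densities and then solve for its breakpoints.

**Lemma 3.1.** *Let $h_1,\dots,h_{m+1}$ be nonzero numbers of alternating sign. There are points $-1=x_0<x_1<\dots<x_{m+1}=1$ such that the step function equal to $h_i$ on $(x_{i-1},x_i)$ is orthogonal to all polynomials of degree less than $m$.*

*Proof.* Assume $h_1>0$ and put $h_i(s)=(1-s)(-1)^{i-1}+sh_i$. These numbers alternate in sign for every $s\in[0,1]$. Let $S$ be the set of $s$ for which suitable points exist.

The classical Chebyshev points $x_i=-\cos(i\pi/(m+1))$ show that $0\in S$. Indeed, if $\deg P<m$, then $P(\cos\theta)\sin\theta$ is a combination of $\sin\theta,\dots,\sin m\theta$. The sine series of $\operatorname{sign}\sin((m+1)\theta)$ contains only frequencies divisible by $m+1$.

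The derivative of the $j$th moment of the step function with respect to $x_i$ is $(h_i(s)-h_{i+1}(s))x_i^j$. For $1\le i\le m$ and $0\le j<m$, these derivatives form a Vandermonde matrix times an invertible diagonal matrix. By the implicit function theorem, $S$ is open.

If $s$ is a limit point of $S$, compactness gives a solution at $s$ with weakly increasing points. Suppose two points coincide. The step function is then nonzero almost everywhere on $[-1,1]$ and has at most $m-1$ sign changes. Some polynomial of degree less than $m$ has the same sign almost everywhere, contradicting orthogonality. So $S$ is closed, and $S=[0,1]$. ∎

**Proposition 3.2.** *For every $M\ge1$, there are constant speed curves $C,\Gamma$ in $[-1,1]$ with $M$ segments such that $\mu_C\ne\mu_\Gamma$ and $m_j(\mu_C)=m_j(\mu_\Gamma)$ for all $j\le2M-1$.*

*Proof.* Given $a_0<\dots<a_M$, let the *spiral* on these points be the curve visiting them in the order $a_0,a_M,a_1,a_{M-1},\dots$. Each segment after the first is obtained from its predecessor by deleting one end gap. So the spiral covers $(a_{j-1},a_j)$ exactly $n_j$ times, where $(n_1,\dots,n_M)$ is a permutation of $(1,\dots,M)$ that does not depend on the points.

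Put $n_0=n_{M+1}=0$ and $\lambda=1+1/M$, and define
$$h_{2j}=(1-\lambda)n_j\quad(1\le j\le M),$$
$$h_{2j+1}=\max(n_j,n_{j+1})-\lambda\min(n_j,n_{j+1})\quad(0\le j\le M).$$
Then $h_{2j}<0$ and $h_{2j+1}\ge1-(M-1)/M>0$. Lemma 3.1 with $m=2M$ gives points $x_0<\dots<x_{2M+1}$ and a step function $h$ with these values.

For $0\le j\le M$, set
$$(a_j,b_j)=\begin{cases}(x_{2j},x_{2j+1})&\text{if }n_{j+1}>n_j,\\(x_{2j+1},x_{2j})&\text{otherwise.}\end{cases}$$
Let $C$ and $\Gamma$ be the spirals on $(a_j)$ and $(b_j)$. Write $n_C(x)$ and $n_\Gamma(x)$ for the number of times they cover $x$.

On $(x_{2j-1},x_{2j})$ both counts equal $n_j$. On $(x_{2j},x_{2j+1})$ we have $n_C=\max(n_j,n_{j+1})$ and $n_\Gamma=\min(n_j,n_{j+1})$. Hence $n_C-\lambda n_\Gamma=h$.

Since $\int h=0$, the lengths of the two curves satisfy $Z_C=\lambda Z_\Gamma$. The density of $\mu_C-\mu_\Gamma$ is therefore
$$n_C/Z_C-n_\Gamma/Z_\Gamma=h/Z_C.$$
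This is nonzero and orthogonal to all polynomials of degree at most $2M-1$. ∎

**Theorem 3.3.** *For $M\ge1$, $d\ge2$, $\sigma\ge1$ and $N\ge1$, we have $\mathcal R_N(\mathcal G_{M,d})\gtrsim_M\psi$. The bound persists if we remove all curves whose tuples of edge vectors lie in any given Lebesgue null set.*

*Proof.* We use the loss $\min(W_1,1)$. The law $P_\mu^{\otimes N}$ is continuous in total variation as $\mu$ varies in $W_1$. Hence the maximal risk of any estimator is unchanged when the class is replaced by its $W_1$-closure.

This closure contains every mean zero, collinear, constant speed curve with $M$ segments in the ball of radius $1/2$. To see this, take a unit vector $w$ orthogonal to the line and replace $c_i$ by $c_i+i\eta w$. The new curve is strictly monotone in the direction $w$, so it is simple and open. A sufficiently small further perturbation keeps this property, achieves general position and avoids the null set. Now recenter and let $\eta\to0$.

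For the first term of $\psi$, center the pair from Proposition 3.2 at its common mean. Dilate it so that its largest vertex norm is
$$R=\min\{1/2,\ \sigma(24N)^{-1/(4M)}\}.$$
The two measures are at distance $\kappa_MR$ for some $\kappa_M>0$. Lemma 2.1 with $\ell=2M$ bounds the risk below by $\kappa_MR/8$.

For bounded $d$ the first term dominates the second, so assume that $d$ exceeds a large absolute constant. Choose $L\ge e^{cd}$ unit vectors with pairwise inner products at most $1/2$ in absolute value, where $c>0$ is absolute. For each such vector $u$, consider $\mu_u=U[-Ru,Ru]$, with the segment cut into $M$ pieces.

Testing against $x\mapsto|\langle u,x\rangle|$ shows that these measures are $R/4$-separated in $W_1$. Lemma 2.1 gives $\mathrm{KL}(P_{\mu_u}\|P_{\delta_0})\le12(R/\sigma)^4$. By Fano's inequality, any rule for identifying $u$ has maximal error probability at least
$$1-\frac{12N(R/\sigma)^4+\log2}{\log L}.$$
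This is at least $1/2$ for $R=\min\{1/2,\ c'\sigma(d/N)^{1/4}\}$ with $c'$ small. The risk is then at least $R/16$. ∎

## 4. A Matching Moment-Based Estimator

We now show that $2M$ moments stably determine the measure of every weighted curve. On the line we use the classical sign change argument, as in [13, 15].

**Lemma 4.1.** *If $\mu,\nu\in\mathcal W_{M,1}$ and $\delta=\max_{j\le2M}|m_j(\mu)-m_j(\nu)|$, then $W_1(\mu,\nu)\le K_M\delta^{1/(2M)}$.*

*Proof.* By continuity, we may assume that all $2M+2$ vertices are distinct. The difference $H$ of the distribution functions is then continuous and piecewise linear, and it vanishes at the two extreme vertices. It has $2M$ other knots, so it changes sign $s\le2M-1$ times.

Choose a monic polynomial $P$ of degree $s$, with roots in $[-1,1]$, such that $PH$ does not change sign. The absolute values of its coefficients sum to at most $2^s$. Integration by parts gives $\int|PH|\le2^s\delta$.

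At distance at least $\eta\in(0,1]$ from the roots, we have $|P|\ge\eta^{2M-1}$. Since $|H|\le1$,
$$W_1(\mu,\nu)=\int|H|\le2s\eta+2^s\delta\eta^{1-2M}.$$
Take $\eta=\min(1,\delta^{1/(2M)})$, or let $\eta\to0$ if $\delta=0$. ∎

For a compactly supported signed measure $\nu$ of total mass zero, let $\|\nu\|_{W}$ be the supremum of $\int f\,d\nu$ over 1-Lipschitz functions $f$. Let $\|\nu\|_{\rm sl}$ be the supremum over functions $f(x)=g(\langle u,x\rangle)$, with $u$ a unit vector and $g$ 1-Lipschitz. Clearly $\|\nu\|_{\rm sl}\le\|\nu\|_W$. The following converse needs no separation between the segments. It is proved in Appendix A.

**Proposition 4.2.** *Let $S\subset\mathbb R^d$ have at most $n$ points. Let $\nu$ be a real linear combination of the measures $U[a,b]$, $a,b\in S$, with total mass zero. Then $\|\nu\|_W\le K_n\|\nu\|_{\rm sl}$.*

**Corollary 4.3.** *For all $\mu,\nu\in\mathcal W_{M,d}$,*
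$$W_1(\mu,\nu)\le K_M\max_{j\le2M}\|m_j(\mu)-m_j(\nu)\|^{1/(2M)}.$$

*Proof.* Projection onto a unit vector maps $\mathcal W_{M,d}$ into $\mathcal W_{M,1}$ and does not increase moment differences. Apply Lemma 4.1, Kantorovich duality and Proposition 4.2. ∎

By Proposition 3.2, the number $2M$ of moments cannot be reduced.

**Theorem 4.4.** *For $M\ge1$, $d\ge2$, $\sigma\ge1$ and $N\ge1$, we have $\mathcal R_N(\mathcal W_{M,d})\lesssim_M\psi$.*

*Proof.* If $\psi=1$, output $\delta_0$. Otherwise $N>d$, and we split the sample in half as in [4].

From the first half, form the empirical second moment and subtract $\sigma^2I$ to obtain $\hat\Sigma$. Each unit marginal of an observation has subgaussian norm $O(\sigma)$ and second moment between $\sigma^2$ and $2\sigma^2$. The subgaussian covariance bound [14, Theorem 4.7.1] gives
$$\mathbb E\|\hat\Sigma-m_2(\mu)\|_{\rm op}\lesssim\sigma^2\sqrt{d/N}.$$

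Put $D=\min(d,M+1)$, and let $\Pi$ project orthogonally onto the top $D$ eigenvectors of $\hat\Sigma$. Let $\Pi^*$ be an orthogonal projection of rank $D$ whose range contains the curve. Since $\operatorname{tr}(\Pi\hat\Sigma)\ge\operatorname{tr}(\Pi^*\hat\Sigma)$,
$$W_1(\mu,\Pi_\#\mu)^2\le\int\|x-\Pi x\|^2d\mu=\operatorname{tr}\big((\Pi^*-\Pi)m_2(\mu)\big)\le2D\|\hat\Sigma-m_2(\mu)\|_{\rm op}.$$
Thus $\mathbb E\,W_1(\mu,\Pi_\#\mu)\lesssim_M\sigma(d/N)^{1/4}$.

Now condition on $\Pi$ and identify its range with $\mathbb R^D$. The projected second half is a noisy sample from $\Pi_\#\mu\in\mathcal W_{M,D}$. Estimate its first $2M$ moments by Lemma 2.2. Choose $\hat\mu$ in the compact set $\mathcal W_{M,D}$ to minimize $\max_{j\le2M}\|m_j(\hat\mu)-\hat m_j\|$.

The moments of $\hat\mu$ and $\Pi_\#\mu$ differ by at most twice the estimation error. Corollary 4.3 and Jensen's inequality give
$$\mathbb E\,W_1(\hat\mu,\Pi_\#\mu)\lesssim_M(\sigma^{2M}N^{-1/2})^{1/(2M)}=\sigma N^{-1/(4M)}.$$
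The triangle inequality completes the proof. ∎

## 5. The Limit of Local Well-Posedness in General Position

We turn to fixed nondegenerate curves. In this section all weights are positive and all curves lie in the open unit ball. A curve is either open, with $n=M+1$ vertices, or closed, with $c_0=c_M$ and $n=M$ vertices. Neighborhoods are taken in the parameters $(C,p)$, among curves of the same type.

**Definition 5.1.** A curve is *$r$-independent* if $n\ge r+1$ and any $r+1$ of its vertices are affinely independent.

For $r=d$ this is general position. The curves of [9] have $r=M$. The next result has no exceptional null set and allows more segments than dimensions.

**Theorem 5.2.** *Let $k\ge3$, $r\ge5$ and*
$$2(M-1)\le k(r-3).\tag{2}$$
*Then $(C,p)\mapsto(m_1,\dots,m_k)$ has injective differential at every $r$-independent weighted curve. On some neighborhood of each such curve, $(C,p)$ can therefore be estimated with expected error at most $K\sigma^kN^{-1/2}$ for all $\sigma\ge1$, where $K$ depends on the curve and on $k$.*

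Injectivity is proved in Appendix B. It makes the moment map bi-Lipschitz on a compact neighborhood, so the statistical claim follows by matching the estimates of Lemma 2.2 within that neighborhood.

For fixed $k$, condition (2) reads $M\le kr/2-O(1)$. We now show that it is sharp up to this additive constant. Define the trigonometric moment curve
$$\gamma(\theta)=\frac1{2\sqrt D}(\cos\theta,\sin\theta,\dots,\cos D\theta,\sin D\theta)\in\mathbb R^{2D}.$$
By trigonometric interpolation, any $2D+1$ distinct points on it are affinely independent. It lies on a sphere, so inscribed curves with different vertex sets carry different measures.

If $F$ is a polynomial of degree at most $k$, then for fixed $\alpha$,
$$\int F\,dU[\gamma(\alpha-\varphi),\gamma(\alpha+\varphi)]=g_\alpha(\cos\varphi),\qquad\deg g_\alpha\le kD.\tag{3}$$
This holds because the left side is an even trigonometric polynomial in $\varphi$ of degree at most $kD$. The case $D=1$ is familiar in tomography [10].

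**Theorem 5.3.** *Let $k\ge3$, $r\ge2$ and $D=\lceil r/2\rceil$. Consider either*

*(a) closed constant speed curves with $M\ge kD+1$ segments, or*

*(b) open weighted curves with $M\ge kD+3$ segments.*

*In each model there is an $r$-independent curve in $\mathbb R^{2D}$, every neighborhood of which contains two curves with different measures and the same first $k$ moments. On every such neighborhood, estimation to a sufficiently small fixed accuracy requires at least order $\sigma^{2k+2}$ samples.*

*Proof.* (a) Let $C_s$ have vertices $\gamma(s+2\pi i/M)$. Its segments have equal length. For $\deg F\le k$, the function
$$\theta\mapsto\int F\,dU[\gamma(\theta),\gamma(\theta+2\pi/M)]$$
is a trigonometric polynomial of degree at most $kD<M$. Its average over $M$ equally spaced angles is independent of the starting angle. So all the curves $C_s$ have the same first $k$ moments.

(b) Put $\delta=\pi/(M+1)$. For $0<s<\delta$, let $C_s$ be the zigzag with the distinct vertices $\gamma((-1)^i(s+i\delta))$, $0\le i\le M$. Its $i$th segment is the chord in (3) with
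$$\alpha=(-1)^i\delta/2,\qquad\varphi=\varphi_i(s):=s+(i-\tfrac12)\delta.$$

Fix $s$, take $s'\in(s,\delta)$, and write $z_i=\cos\varphi_i(s)$ and $z_i'=\cos\varphi_i(s')$. Let $I$ be the set of indices $1\le i\le M$ of one parity. The $2|I|$ nodes $z_i,z_i'$, $i\in I$, interlace. Their divided difference has coefficients of alternating sign, and it annihilates polynomials of degree at most $2|I|-2$. Note that $2|I|-2\ge M-3\ge kD$.

We therefore obtain positive weights with
$$\sum_{i\in I}p_ig(z_i)=\sum_{i\in I}p_i'g(z_i')\qquad(\deg g\le kD).$$
Normalize both sides to have mass $1/2$ for each parity. By (3), the curves $(C_s,p)$ and $(C_{s'},p')$ share their first $k$ moments.

The coefficient of a node in a divided difference is the reciprocal of the product of its differences from the other nodes. Hence, as $s'\to s$, both $p_i$ and $p_i'$ tend to the same positive limit $p_i^*$, proportional within $I$ to
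$$\Big(\sin\varphi_i(s)\prod_{j\in I\setminus\{i\}}(z_i-z_j)^2\Big)^{-1}.$$
So $(C_s,p^*)$ has the required property.

In both cases, center each pair at its common mean and apply Lemma 2.1 with $\ell=k+1$. ∎

Take $k=3$ and $r=d$ even. The local $\sigma^6$ upper bound then holds at every $d$-independent curve with $M\le3d/2-4$. It fails at some such curve in model (a) once $M\ge3d/2+1$, and in model (b) once $M\ge3d/2+3$.

In the plane, the zigzag can be arranged so that its segment lengths are exactly the required weights.

**Proposition 5.4.** *For $M\ge3$, let $C$ be the constant speed curve with vertices*
$$c_i=\tfrac12\big(\cos(i\pi/M),\ (-1)^i\sin(i\pi/M)\big),\qquad0\le i\le M,$$
*and let $\Gamma$ be its reflection in the first axis. These curves are simple, open and 2-independent. Their measures differ, but their first $M-2$ moments agree. For $\sigma\ge1$, distinguishing them with both error probabilities below $1/4$ requires $N>\sigma^{2M-2}/24$.*

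*Proof.* The first coordinate is strictly monotone along both curves, and their vertex sets are different subsets of a circle. This gives the geometric claims.

Put $\varphi_i=(i-\frac12)\pi/M$ and $\alpha=\pi/(2M)$. The $i$th segments of $C$ and $\Gamma$ are chords of length $\sin\varphi_i$, with half-angle $\varphi_i$ and central directions $(-1)^i\alpha$ and $-(-1)^i\alpha$. Let $Z$ be the common total length. For $\deg F\le M-2$, equation (3) gives
$$\int F\,d(\mu_C-\mu_\Gamma)=\frac1Z\sum_{i=1}^M(-1)^i\sin\varphi_i\,(g_\alpha-g_{-\alpha})(\cos\varphi_i).$$

The numbers $\cos\varphi_i$ are the zeros of the Chebyshev polynomial $T_M$, and $(-1)^{i-1}\sin\varphi_i=M/T_M'(\cos\varphi_i)$. The sum is therefore a multiple of a divided difference of order $M-1$ of a polynomial of degree at most $M-2$. So it vanishes. Center the pair and apply Lemma 2.1 with $R=1$ and $\ell=M-1$. ∎

## 6. Conclusion and Future Work

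The uniform noise exponent for curves with $M$ segments is exactly $4M$. Constant speed, simplicity and qualitative general position do not lower it. Locally, the exponent $6$ holds for all curves in general position up to about $3d/2$ segments, and no further in the two models of Theorem 5.3.

Several questions remain. We have not shown that this local threshold is sharp for curves that are both open and of constant speed, nor that it also governs global uniqueness. For fixed pairs of simple planar curves with different measures, we only place the largest testing exponent between $2M-2$ and $4M$. We have also made no attempt to optimize the dependence of the constants in (1) on $M$, or the running time of the estimator.

## Appendix A. Proof of Proposition 4.2

We simplify $\nu$ in a bounded number of steps, each of which has cost controlled by the sliced norm. Restricting to the affine span of $S$, we may assume $d\le n$. All constants below depend only on $n$.

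Write $\nu=\sum_eq_eU_e$, where $e$ ranges over the points of $S$ and the segments joining them. Call a segment *active* if $q_e\ne0$. If $|S|=1$, then $\nu=0$. Otherwise, let $\Delta\ge0$ be the smallest among

- the distances between distinct points of $S$;
- the distances from a point of $S$ to an active segment of which it is not an endpoint.

**Claim A.1.** *Every coefficient satisfies $|q_e|\Delta\le K\|\nu\|_{\rm sl}$.*

*Proof.* Assume $\Delta>0$. Fix a smooth radial function $0\le f_0\le1$, supported in the open unit ball, with $f_0(0)=1$. Testing against sines and cosines gives $|\hat\nu(\xi)|\le2\|\xi\|\|\nu\|_{\rm sl}$. Fourier inversion and a change of variables then give, for invertible $A$,
$$\left|\int f_0(A(x-x_0))\,d\nu(x)\right|\le K\|A\|_{\rm op}\|\nu\|_{\rm sl}.\tag{4}$$

Let $e$ be an active segment, parametrized affinely by $[0,1]$, and put $\theta=1/(4n^2)$. We show that for any other active segment $e'$, the set
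$$B=\{s\in[0,1]:\operatorname{dist}(e(s),e')<\theta\Delta\}$$
has diameter at most $2\theta$. Write $\Phi(s,t)=e(s)-e'(t)$.

If the segments share an endpoint, parametrize both from it. Then $\Phi$ is linear, and $\|\Phi(s,t)\|\ge\Delta$ when $\max(s,t)=1$. Thus $\|\Phi(s,t)\|\ge s\Delta$ on the unit square, and $B\subset[0,\theta)$.

Otherwise, $\|\Phi\|\ge\Delta$ on the whole boundary of the square. Suppose $\|\Phi\|<\theta\Delta$ at two points $X,X'$ of the square whose first coordinates differ by $\tau>2\theta$. The ray $X+\lambda(X'-X)$ reaches the boundary at some $\lambda\in[1,1/\tau]$. There $\|\Phi\|\le(2\lambda-1)\theta\Delta<\Delta$, a contradiction.

Remove from $[0,1]$ intervals containing all these sets $B$, together with $[0,\theta]$ and $[1-\theta,1]$. We have removed at most $n^2$ intervals of length at most $2\theta$. An interval $I$ of length at least $\theta$ remains. The segment $e(I)$ has length at least $\theta\Delta$. It lies at distance at least $\theta\Delta$ from $S$ and from every other active segment.

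Apply (4) to the bump supported in the ellipsoid with one axis $e(I)$ and remaining semi-axes $\theta\Delta$. Only $q_eU_e$ contributes to the integral, which has absolute value at least $|q_e|/K$. Since $\|A\|_{\rm op}\le K/\Delta$, the claim follows for segments.

For a point $a\in S$, apply (4) to the bump of radius $\Delta/2$ at $a$. The integral equals $q_a$ plus contributions from segments, and these have just been bounded. ∎

We now apply one of two moves.

*Merging.* Suppose distinct $a,b\in S$ satisfy $\|a-b\|\le3\Delta$. Replace $b$ by $a$ in every term of $\nu$, and delete $b$ from $S$. This changes $\nu$ by at most $3\Delta\sum_e|q_e|$ in $\|\cdot\|_W$.

*Splitting.* Otherwise, $\Delta$ is the distance from some $b\in S$ to a point $b'=(1-t)a+tc$ of an active segment $e=[a,c]$, with $b\notin\{a,c\}$. Replace $q_eU[a,c]$ by
$$q_e\big(tU[a,b]+(1-t)U[b,c]\big).$$
This changes $\nu$ by at most $|q_e|\Delta$. Since merging does not apply, $b'$ is more than $2\Delta$ from both $a$ and $c$. Both new segments are therefore strictly shorter than $e$.

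By Claim A.1, either move gives a measure $\nu'$ of mass zero with
$$\|\nu-\nu'\|_W\le K\|\nu\|_{\rm sl},\qquad\|\nu'\|_{\rm sl}\le(1+K)\|\nu\|_{\rm sl}.\tag{5}$$

To bound the number of moves, rank the segments on the current set $S$ by increasing length, breaking ties in a fixed way. A split strictly decreases $\sum_{e\text{ active}}2^{\operatorname{rank}(e)}$, and a merge decreases $|S|$. After at most $n2^{n^2}$ moves we reach $|S|=1$, and hence the zero measure. Summing (5) over the moves proves the proposition. ∎

## Appendix B. Proof of Theorem 5.2

Let $(\dot C,\dot p)$, with $\sum_e\dot p_e=0$, lie in the kernel of the differential. Index the vertices cyclically by $\mathbb Z_n$. If the curve is open, add a closing edge with $p_e=\dot p_e=0$. Condition (2) gives $2(n-2)\le k(r-3)$.

For an affine function $\ell$, put $x_v=\ell(c_v)$ and $\dot x_v=\langle\nabla\ell,\dot c_v\rangle$. Extend both linearly along the edges, each parametrized by $[0,1]$. Differentiating the integral of a product $\ell_1\cdots\ell_k$ gives
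$$\sum_e\Big(\dot p_e\int_e\prod_jx^{(j)}+p_e\sum_j\int_e\dot x^{(j)}\prod_{h\ne j}x^{(h)}\Big)=0.\tag{6}$$

Say that $\ell$ *covers* an edge if it vanishes on it. An edge contributes nothing to (6) if two factors cover it, or if one factor has $x=\dot x=0$ on it. By $r$-independence, we may prescribe the values of each factor at any $r+1$ vertices. We use this freedom as in Castelnuovo's classical argument for points in general position.

Below, $\phi_v$ denotes the values $1$ at $v$ and $0$ at the other vertices under consideration. A *window* is a set of $r$ consecutive vertices.

### B.1. Identities in a Window

**Lemma B.1.** *Let $\ell$ vanish on a window $W$ containing $v-1,v,v+1$. Let $p_\pm$ be the weights of the edges from $v$ to $v\pm1$. Then*
$$p_-(k\dot x_v+\dot x_{v-1})+p_+(k\dot x_v+\dot x_{v+1})=0.\tag{7}$$
*For either sign, if also $v\pm2\in W$, then*
$$p_\pm\big((k-1)\dot x_v+2\dot x_{v\pm1}\big)=0.\tag{8}$$

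*Proof.* Let $J$ consist of the two edges at $v$. List the other $n-2$ edges cyclically, skipping $J$. The $r-3$ of them that lie in $W$ are consecutive in this list. Call this block $A_1$.

Starting with $A_1$, go around the list twice. Cut the resulting sequence into consecutive blocks $A_1,\dots,A_k$ of at most $r-3$ edges, allowing empty blocks. This is possible because $2(n-2)\le k(r-3)$. Since $r-3<n-2$, every edge outside $J$ lies in exactly two different blocks.

Take $\ell_1=\ell$. For $j\ge2$, the edges of $A_j\cup J$ involve at most $r+1$ vertices. So we can choose $\ell_j$ to cover $A_j$ and equal $\phi_v$ on $J$. Only $J$ contributes to (6), and (7) follows from
$$\int_0^1\big((1-t)\dot x_v+t\dot x_{v\pm1}\big)(1-t)^{k-1}dt=\frac{k\dot x_v+\dot x_{v\pm1}}{k(k+1)}.$$

If $v+2\in W$, the edge from $v+1$ to $v+2$ lies in $A_1$ and in just one other block. Since $k\ge3$, some block $A_j$ with $j\ge2$ avoids the vertex $v+1$. Change that factor to equal $\phi_{v+1}$ on $J$. Now only the edge from $v$ to $v+1$ contributes, and
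$$\int_0^1\big((1-t)\dot x_v+t\dot x_{v+1}\big)t(1-t)^{k-2}dt=\frac{(k-1)\dot x_v+2\dot x_{v+1}}{(k-1)k(k+1)}.$$
This proves (8) for one sign. The other is symmetric. ∎

### B.2. Recovery of the Interior Vertices

Let $\ell$ vanish on the window $W=\{a,\dots,b\}$. For $v\in\{a+2,\dots,b-2\}$, subtract half of each identity (8) from (7). This gives
$$\tfrac{k+1}2(p_-+p_+)\dot x_v=0.$$
At most one edge has zero weight, so $\dot x_v=0$. Such vertices $v$ exist because $r\ge5$.

If the edge from $a+1$ to $a+2$ has positive weight, (8) at $a+1$ gives $\dot x_{a+1}=0$. If the edge from $a$ to $a+1$ also has positive weight, (7) at $a+1$ gives $\dot x_a=0$. The same statements hold at the other end of $W$.

Whenever this argument gives $\dot x_v=0$, it does so for every $\ell$ vanishing on $W$. Hence
$$(0,\dot c_v)=\sum_{u\in W}\lambda_u(1,c_u)\tag{9}$$
for some coefficients $\lambda_u$. Two consecutive windows together contain $r+1$ vertices, so they give the same coefficients.

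Suppose (9) holds for all windows containing a given interval $I$ of at most $r$ vertices. These windows are consecutive, and their intersection is $I$ because $n>r$. The coefficients are then supported on $I$, so $\dot c_v$ is parallel to the affine span of $\{c_u:u\in I\}$.

For a closed curve we may always take $I=\{v\}$, which gives $\dot C=0$. For an open curve we may take $I=\{v\}$ when $2\le v\le M-2$, so these vertices have $\dot c_v=0$. We may take $I=\{1,2\}$ for $v=1$ and $I=\{0,1,2\}$ for $v=0$. Thus $\dot c_1$ is parallel to $c_2-c_1$, and $\dot c_0$ is parallel to the plane of $c_0,c_1,c_2$. The symmetric statements hold for $\dot c_{M-1}$ and $\dot c_M$.

### B.3. Recovery of the Ends of an Open Curve

Divide the edges between $c_2$ and $c_M$ into $k$ consecutive, possibly empty, blocks of at most $r-3$ edges. Keep the last two edges in the same block. Cover each block by one factor. By §B.2, that factor has $x=\dot x=0$ on its block.

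We may also prescribe each factor at $c_0,c_1,c_2$, except that the factor covering $[c_2,c_3]$ must vanish at $c_2$. Give that factor the values $\phi_0$. It then has $x=\dot x=0$ on $[c_1,c_2]$ as well, so only the first edge contributes to (6).

Let $\alpha$ and $\beta$ be the derivatives of the barycentric coordinate $\phi_2$ along $\dot c_0$ and $\dot c_1$. Setting unused factors equal to $1$ on the triangle, test the products $\phi_0\phi_1\phi_2$ and $\phi_0^2\phi_2$. They give $\alpha+\beta=0$ and $3\alpha+\beta=0$. Hence $\dot c_1=0$ and $\dot c_0=\tau(c_0-c_1)$ for some $\tau$.

The products $\phi_0$ and $\phi_0^2$ now give $\dot p_1+p_1\tau=0$ and $\dot p_1+2p_1\tau=0$. So $\tau=0$. Repeating the argument at the other end gives $\dot C=0$.

### B.4. Recovery of the Weights

Fix an edge $e$. Divide the path formed by the other $n-1$ edges into $k$ consecutive, possibly empty, blocks of at most $r-2$ edges. No block contains both endpoints of $e$, and each block together with $e$ involves at most $r+1$ vertices.

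Choose each factor to cover its block and to equal $1$ at the endpoints of $e$ outside that block. The product is positive in the interior of $e$ and vanishes on every other edge. Since $\dot C=0$, equation (6) gives $\dot p_e=0$. ∎
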